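\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\avg}{avg}

\title{The Gaussian Threshold for Inference in the Fractional Poisson Ornstein-Uhlenbeck Process.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this article, we ask how many jumps a fractional Poisson noise must have before inference on an Ornstein-Uhlenbeck drift becomes a Gaussian problem. The process is observed $m$ times on $[0,1]$ and the intensity $\lambda$ tends to infinity. The transition takes place at $\lambda\asymp m\log m$. Above it, the experiment converges in Le Cam distance to the fractional Brownian one, and no consistent estimator exists. Below it, an explicit estimator converges at a polynomial rate, which is $1/m$ when $\lambda=O(m)$.
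\end{abstract}

\section{Introduction}

The fractional Poisson process (fPp) $N^H$ of Wang and Wen \cite{WW} is the integral of the Molchan-Golosov kernel against a normalized compensated Poisson process of intensity $\lambda$; see also \cite{TM}. For every $\lambda$ it has the covariance of a fractional Brownian motion (fBm), and it converges in law to that process as $\lambda\to\infty$.

Araya, Bahamonde, Roa and Torres \cite{ABRT} considered the estimation of $\theta$ in
\begin{equation}\label{model}
dX_t=\theta X_t\,dt+dN^H_t,\qquad X_0=0,\qquad H\in(1/2,1).
\end{equation}
They work with a random walk version of (\ref{model}), with step $1/m$ and a growing horizon, and they remark that the choice $\lambda=m\ln2$ leads back to the fBm model. This suggests a question about equation (\ref{model}) itself. \emph{How fast must $\lambda$ grow with the sampling frequency $m$ for the estimation of $\theta$ to become the Gaussian problem?}

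We study it on the fixed horizon $[0,1]$. Three lines of earlier work are relevant.

\begin{itemize}
\item The Gaussian model. Its likelihood is known \cite{KL,TV}. On a fixed horizon the laws for different $\theta$ are equivalent, so that even a continuous record does not determine $\theta$.

\item Passage to a Gaussian experiment. Poisson and white noise models are compared in \cite{BCLZ}. For GARCH models, equivalence with the diffusion limit depends on the sampling frequency \cite{BWZ}. The closest works are those of Duval and Hoffmann \cite{DH}, who follow a compound Poisson process with jumps $\pm1$ into its Gaussian regime, and of Carpentier, Duval and Mariucci \cite{CDM}, who bound the total variation distance between sampled small jumps and Gaussian noise. Both rely on independent increments, and the upper bound of \cite{CDM} excludes pure jump processes with a single jump size.

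\item Exploiting a non-Gaussian noise. Positivity of the increments gives very efficient drift estimators in the Markov case \cite{BDY}. Discreteness of the input is used in blind deconvolution \cite{GG}, and Kendall's quantogram \cite{Ken} looks for a lattice behind noisy measurements.
\end{itemize}

We prove that the answer is $\lambda\asymp m\log m$. In particular, a constant number of jumps per observation is never enough, however large it is. The reason is that the Poisson process takes integer values. Its value at a sampling time can be reconstructed from the data with an error of variance $O(\lambda/m)$. Modulo one, this error keeps a bias of size at least $e^{-C\lambda/m}$, which $m$ observations can detect. We are not aware of an earlier result on either side of this threshold. The main difficulties are the following.

\begin{itemize}
\item Every observation depends on all the earlier jump times, and no likelihood is available.
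\item The Gaussian regime cannot be obtained from a central limit theorem in total variation. For $m\ll\lambda\ll m^2$, the Poisson and Gaussian samples can still be told apart (Proposition \ref{sing}).
\item The Poisson space has no Cameron-Martin shift. We have to show that, once the process is sampled, a drift can be traded for a change of intensity.
\end{itemize}

Section 2 describes the model and the estimator and states the results. Section 3 contains the proofs, and Section 4 a short discussion.

\section{Preliminaries and main results}

Throughout, $H$ and $\lambda=\lambda_m\to\infty$ are known, $\theta$ belongs to $\Theta=[-\theta_*,\theta_*]$ with $\theta_*>0$, and
\[
d=H-\tfrac12,\qquad \mu=\lambda/m,\qquad t_k=k/m .
\]
The positive constants $c,C$ depend only on $H$ and $\Theta$.

\subsection{Fractional Poisson process.}

Let $N$ be a Poisson process of intensity $\lambda$ and $q(t)=(N(t)-\lambda t)/\sqrt\lambda$. Put
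\[
K^*h(s)=\frac{s^{-d}}{\Gamma(d)}\int_s^1h(u)u^d(u-s)^{d-1}du,\qquad N^H_t=\int_0^1K^*\one_{(0,t)}\,dq .
\]
Since $N^H$ has the covariance of an fBm with variance $1/(\Gamma(2H+1)\sin\pi H)$ at time one,
\begin{equation}\label{iso}
\|K^*h\|_2^2=\frac1{2\pi}\int_\R|\hat h(\xi)|^2|\xi|^{-2d}d\xi .
\end{equation}
In particular $K^*$ is bounded on $L^2[0,1]$. For real $a,b\in L^2[0,1]$ we have
\begin{equation}\label{cf}
\E e^{i\int a\,dq}=\exp\Big(\lambda\int\big(e^{ia/\sqrt\lambda}-1-ia/\sqrt\lambda\big)\Big),
\end{equation}
\begin{equation}\label{cov}
\big|\mathrm{Cov}\big(e^{i\int a\,dq},e^{i\int b\,dq}\big)\big|\le\int|ab| .
\end{equation}
Indeed, by (\ref{cf}) this covariance is $e^u-e^v$, where $u,v$ have nonpositive real parts and $u-v=\lambda\int(e^{ia/\sqrt\lambda}-1)(e^{-ib/\sqrt\lambda}-1)$.

\subsection{Parameter estimation in the Ornstein-Uhlenbeck process}

The solution of (\ref{model}) is $X_t=\int G_\theta(t,s)\,dq(s)$, where $G_\theta(t,s)=0$ for $s\ge t$ and
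\begin{equation}\label{G}
G_\theta(t,s)=\frac{s^{-d}}{\Gamma(d)}\int_s^te^{\theta(t-u)}u^d(u-s)^{d-1}du,\qquad 0<s<t.
\end{equation}
We observe $\X=(X_{t_1},\dots,X_{t_m})$. Its law is $P^m_\theta$, and $\mathcal E_m=(P^m_\theta)_{\theta\in\Theta}$.

\subsubsection{The Gaussian experiment}

Let $P^\infty_\theta$ be the law on $C[0,1]$ of the process obtained when $q$ is replaced by a Brownian motion, and let $\mathcal E_\infty=(P^\infty_\theta)_{\theta\in\Theta}$. We write $\Delta$ for the Le Cam distance \cite{LC}. Thus $\Delta(\mathcal E_m,\mathcal E_\infty)\to0$ means that each experiment can be simulated from the other, without knowing $\theta$, with a total variation error that vanishes uniformly on $\Theta$.

\subsubsection{A quantogram estimator}

For $0<x<1$ and $t>0$ define
\[
F(x)=\frac1{\Gamma(1-d)}\Big[(1-x)^{-d}-d\int_x^1\frac{(1-y)^{-d}}{y}\,dy\Big],\qquad \psi_t(u)=u^{-d}F(u/t)\one_{u<t}.
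\]
On $(0,t)$, the function $F(\cdot/t)$ is the right-sided fractional integral of order $1-d$ of the measure $t^d\delta_t-d\,s^{d-1}\one_{s<t}\,ds$. The semigroup property of fractional integrals gives
\begin{equation}\label{inv}
\frac1{\Gamma(d)}\int_s^tF(u/t)(u-s)^{d-1}du=s^d,\qquad 0<s<t.
\end{equation}
So $K^*\psi_t=\one_{(0,t)}$ for $t\le1$, that is, $q(t)=\int\psi_t\,dN^H$. For a trial value $\vartheta$, we therefore reconstruct $N(t_k)$ from the Euler residuals by
\[
\widehat N_k(\vartheta)=\lambda t_k+\sqrt\lambda\sum_{j=1}^k\Big(m\int_{t_{j-1}}^{t_j}\psi_{t_k}\Big)\Big[X_{t_j}-\Big(1+\frac\vartheta m\Big)X_{t_{j-1}}\Big].
\]
Let $\Pi$ replace a function by its mean on each interval $(t_{j-1},t_j)$. We need the following deterministic quantities, none of which involves $\theta$:
\[
f_t(u)=\frac{(t-u)^{-d}\one_{u<t}}{\Gamma(1-d)},\qquad \varepsilon_k=\one_{(1/4,1)}K^*(\Pi-I)f_{t_k},\qquad \rho_k=\E e^{2\pi i\sqrt\lambda\int\varepsilon_k\,dq},
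\]
\[
\sigma^2=\frac1{\Gamma(1-d)^2}\sum_{j\ge1}\Big[\int_{j-1}^ju^{-2d}du-\Big(\int_{j-1}^ju^{-d}du\Big)^2\Big]<\infty .
\]
Write $\avg_k$ for the average over $m/2\le k\le m$. Let $(\hat\theta_m,\hat x_m)$ be a measurable maximizer of $|\Lambda|$ on $\Theta\times[-\sqrt\lambda,\sqrt\lambda]$, where
\[
\Lambda(\vartheta,x)=\avg_k\ \rho_k^{-1}\exp\big(2\pi i[\widehat N_k(\vartheta)-x\log t_k]\big).
\]
The auxiliary variable $x$ absorbs an error caused by the singularity of the kernel at the origin.

\subsection{Main results}

\begin{thm}\label{low}
Suppose that $\lambda\to\infty$ and $\lambda\le\beta m\log m$ for some $\beta<\beta_0:=1/(8\pi^2\sigma^2)$. Then, for every $\theta\in\Theta$,
\[
\hat\theta_m-\theta=O_P\Big(\frac{e^{2\pi^2\sigma^2\lambda/m}}m\Big).
\]
In particular the error is $o_P(m^{-3/4})$, and it is $O_P(1/m)$ if $\lambda=O(m)$.
\end{thm}

\begin{thm}\label{high}
There is a finite constant $\beta_1=\beta_1(H,\Theta)$ such that, if $\lambda\ge\beta_1m\log m$, then
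\[
\Delta(\mathcal E_m,\mathcal E_\infty)\to0\qquad\mbox{as } m\to\infty .
\]
In particular no sequence of estimators is consistent at two different points of $\Theta$.
\end{thm}

\begin{prop}\label{sing}
If $\lambda/m\to\infty$ and $\lambda/m^2\to0$, there are tests between $P^m_0$ and the law of $\X$ under $P_0^\infty$ whose two error probabilities tend to zero.
\end{prop}

\begin{rem}
Since the laws $P^\infty_\theta$ are equivalent, $\mathcal E_m$ does not converge to $\mathcal E_\infty$ in the range of Theorem \ref{low}. Hence the order $m\log m$ cannot be improved in either theorem.
\end{rem}

\section{Proofs: Preliminary lemmas}

The first lemma expresses the drift at the level of the driving noise. In the Gaussian case, $Q$ is the process used in \cite{KL,TV}, up to normalization.

\begin{lem}\label{kappa}
There is a kernel with $|\kappa_\theta(s,t)|\le C(s/t)^d\one_{t<s}$ such that, setting $Q_s=\int\kappa_\theta(s,t)\,dq(t)$,
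\begin{equation}\label{drift}
\int_0^1\psi_tX\,du=\int_0^tQ_s\,ds,\qquad \partial_\theta G_\theta(x,t)=\int G_\theta(x,s)\kappa_\theta(s,t)\,ds .
\end{equation}
The variable $S_\theta=\int_0^1Q\,dq$ satisfies $\E S_\theta^2\le C$. As $\lambda\to\infty$, the process $Q\in L^2[0,1]$, the variable $S_\theta$ and any finitely many values of $X$ converge jointly in law to their Brownian counterparts.
\end{lem}

\begin{proof}
Fix $t$ and let $y(u)=u^{-d}G_\theta(u,t)$ for $u\ge t$. Then $0\le y(u)\le Ct^{-d}(u-t)^d$ and
\[
y'(u)=(\theta-d/u)y(u)+t^{-d}(u-t)^{d-1}/\Gamma(d),
\]
so $|y'(u)|\le Ct^{-d}(u-t)^{d-1}$. The kernel $\kappa_\theta(s,t)=\frac{s^d}{\Gamma(1-d)}\int_t^s(s-u)^{-d}y'(u)\,du$, $s>t$, has the stated bound. By the semigroup property,
\begin{equation}\label{repG}
\frac1{\Gamma(d)}\int_t^u(u/s)^d(u-s)^{d-1}\kappa_\theta(s,t)\,ds=G_\theta(u,t).
\end{equation}
Hence $\int K^*h(s)\kappa_\theta(s,t)\,ds=\int h(u)G_\theta(u,t)\,du$. The choices $h=\psi_x$ and $h(u)=e^{\theta(x-u)}\one_{u<x}$ give (\ref{drift}).

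Since $d<1/2$, we have $\|\kappa_\theta\|_2\le C$. Approximate $G_\theta(t,\cdot)$ in $L^2$ by step functions, and $\kappa_\theta$ by combinations of indicators of rectangles in $\{t<s\}$. The convergence then follows from the central limit theorem for the increments of $q$ and from the $L^2$ isometries, which do not depend on $\lambda$.
\end{proof}

The next two lemmas serve for Theorem \ref{low}.

\begin{lem}\label{approx}
There are $e_0,e_1\in L^2[0,1]$, not depending on $k$, with $\|e_1\|_2\le Cm^{-1/2}$, such that for $m/2\le k\le m$,
\[
\big\|K^*\Pi\psi_{t_k}-\one_{(0,t_k)}-\varepsilon_k-e_0-e_1\log t_k\big\|_2\le C/m .
\]
Moreover $\|\varepsilon_k\|_2^2\le\sigma^2/m$ and $|\varepsilon_k(s)|\le C(1+|k-ms|)^{-1-d}$.
\end{lem}

\begin{proof}
If $\Pi h=0$, the primitive of $h$ has $L^2$ norm at most $\|h\|_2/m$. By (\ref{iso}) and H\"older's inequality, $\|K^*h\|_2\le m^{-d}\|h\|_2$. By scaling, $\|(\Pi-I)f_{t_k}\|_2^2\le\sigma^2m^{2d-1}$. This gives the bound on $\|\varepsilon_k\|_2$.

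Next we claim that
\begin{equation}\label{point}
|K^*(\Pi-I)f_{t_k}(s)|\le Cs^{-d}(1+|k-ms|)^{-1-d}.
\end{equation}
For $ms<l\le k$, the interval $(t_{l-1},t_l)$ contributes at most
\[
Cs^{-d}(1+k-l)^{-1-d}(1+l-ms)^{d-2}
\]
to the integral defining the left side. For $l\ge ms+2$ this holds because $(\Pi-I)f_{t_k}$ has mean zero there and $|\partial_u[u^d(u-s)^{d-1}]|\le C(u-s)^{d-2}$. For the remaining $l$ it holds by direct integration, with a beta integral when $l=k$. Summing over $l$ proves (\ref{point}), since $2-d>1+d$. In particular the left side of (\ref{point}) has norm $O(1/m)$ in $L^2(0,1/4)$.

Finally, write
\begin{equation}\label{Fexp}
F(x)=\alpha_0+\alpha_1\log x+F_1(x),\qquad \alpha_1=d/\Gamma(1-d),
\end{equation}
with $F_1$ smooth on $[0,1)$ and $F_1(0)=0$. The function $R(x)=\psi_1(x)-f_1(x)-x^{-d}(\alpha_0+\alpha_1\log x)$ is continuous on $(0,2]$, and $|R'(x)|\le C(x^{-d}+|1-x|^{-d})$. Thus $R'\in L^2(0,2)$. By scaling,
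\[
\psi_t(u)=f_t(u)+u^{-d}(\alpha_0+\alpha_1\log u)-\alpha_1u^{-d}\log t+t^{-d}R(u/t).
\]
Apply $K^*(\Pi-I)$. The second and third terms define $e_0$ and $e_1$, and $\|e_1\|_2$ is bounded in the same way as $\|\varepsilon_k\|_2$. The last term gives $O(1/m)$ by Poincar\'e's inequality.
\end{proof}

\begin{lem}\label{osc}
Let $J=[1/2,1]$ and let $\mathcal K$ be a compact set of real functions in $L^2(J)\setminus\{0\}$. There is $c_{\mathcal K}>0$ such that, whenever $\phi'=Rh$ with $h\in\mathcal K$ and $R>0$,
\[
1-\Big|2\int_Je^{i\phi}\Big|^2\ge c_{\mathcal K}\min(R^2,1).
\]
\end{lem}

\begin{proof}
The left side is the variance of $e^{i\phi}$ under the uniform law on $J$. Suppose that its ratio to $\min(R^2,1)$ tends to zero along a sequence with $h_n\to h\ne0$ and $R_n\to R\in[0,\infty]$. If $R=0$, a primitive of $h$ has variance zero. If $0<R<\infty$, the function $e^{iR\int h}$ is constant. If $R=\infty$, a subsequence of $e^{i\phi_n}$ tends in $L^2$ to a constant of modulus one, while
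\[
\int\chi h_ne^{i\phi_n}=\frac i{R_n}\int\chi'e^{i\phi_n}\to0
\]
for every test function $\chi$. In each case $h=0$, a contradiction.
\end{proof}

We now prepare Theorem \ref{high}. From here to the end of Proposition \ref{score}, we assume that $m$ is large and $\lambda\ge m$, and we \emph{multiply time by $m$}. Then
\[
\X=\int_0^mg\,d\widetilde N,\qquad g(s)=\lambda^{-1/2}\big(G_\theta(t_j,s/m)\big)_{1\le j\le m}\in\R^m,
\]
where $\widetilde N$ is a compensated Poisson process of intensity $\mu$. The intervals $(j-1,j)$ are called cells. We have $g=0$ on $[m,\infty)$. The substitution $u=s+(t-s)y$ in (\ref{G}) shows that $g$ is absolutely continuous on $[1/2,m]$, with
\begin{equation}\label{var}
\int_{1/2}^m|g'(s)|\,ds\le C\lambda .
\end{equation}
For $\omega,v\in\R^m$ we always write $w=\omega\cdot g$ and
\[
[w]=\sup\{|w(s)-w(t)|:\ s,t\ge\tfrac12,\ |s-t|\le1\},\qquad |v|_*=\sup\{\omega\cdot v:\ [w]\le1\}.
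\]

\begin{lem}\label{reg}
Uniformly in $\omega\in\R^m$ and $\theta\in\Theta$, the following hold.
\begin{itemize}
\item[(i)] $|w(s)|\le C[w]s^{-d}$ for $0<s\le1$.
\item[(ii)] $|w(s)-w(t)|\le C[w]|s-t|^d$ for $s,t\ge1/2$ with $|s-t|\le1$.
\item[(iii)] $w$ extends holomorphically from $(j-1,j)$ to the open disc $D_j$ having this cell as a diameter, and $|w(z)-w(j)|\le C[w]\,|j/z|^d$ there.
\item[(iv)] $\lambda^{-2}|\omega|\le[w]\le\lambda^2|\omega|$.
\end{itemize}
\end{lem}

\begin{proof}
Assume $[w]\le1$. Put $E(u)=u^de^{-\theta u/m}$. By (\ref{G}),
\[
W(s):=s^dw(s)=\frac1{\Gamma(d)}\int_s^\infty\Psi(u)(u-s)^{d-1}du,
\]
where $\Psi=c_jE$ on the $j$-th cell for some constants $c_j$, and $\Psi=0$ beyond $m$. The jump of $\Psi$ at $j$ is $-\lambda^{-1/2}m^{-d}j^d\omega_j$.

\emph{Step 1: test functions.} Let $\chi$ be smooth, supported in $(j-\frac12,j+\frac12)$ and orthogonal to $1$ and $u$, with $\|\chi\|_{C^1}\le C$. Set
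\[
\chi^\sharp(s)=\frac1{\Gamma(1-d)}\int_0^s(s-u)^{-d}\chi'(u)\,du .
\]
This function vanishes for $s\le j-\frac12$, has integral zero, and is $O((1+|s-j|)^{-3-d})$. By Fubini's theorem $\int\Psi\chi=\int W\chi^\sharp$. On the support of $\chi^\sharp$ we have $|w(s)-w(j)|\le1+|s-j|$, $s^d\le j^d(1+|s-j|)^d$ and $|s^d-j^d|\le Cj^{d-1}|s-j|$. Therefore
\begin{equation}\label{test}
\Big|\int\Psi\chi-w(j)\int s^d\chi^\sharp\Big|\le Cj^d,\qquad \Big|\int s^d\chi^\sharp\Big|\le Cj^{d-1}.
\end{equation}
For $j=1$, take $\chi$ supported in $(\frac12,1)$, orthogonal to $1,u,E$, and with $\int\chi\log u=1$. Its $C^1$ norm can be kept bounded, because $E\to u^d$ as $m\to\infty$ and $1,u,u^d,\log u$ are linearly independent. Then $\int\Psi\chi=0$, while (\ref{inv}) and (\ref{Fexp}) give
\[
\int s^d\chi^\sharp=\lim_{t\to\infty}\int F(u/t)\chi(u)\,du=\alpha_1\neq0 .
\]
So $|w(1)|\le C$, and hence $|w(j)|\le Cj$. By (\ref{test}), $|\int\Psi\chi|\le Cj^d$ for all $j$ and all $\chi$ as above.

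\emph{Step 2: bounds on $\Psi$.} Take $\chi=\varphi''$ for three smooth probability densities $\varphi$ with separated supports in $(j-\frac12,j)$. We obtain $|c_jE''|\le Cj^d$ at three separated points. Now $E''$ is $u^{d-2}e^{-\theta u/m}$ times a polynomial of degree at most two. Thus $|c_jE''|\le Cj^d$ on $D_j$ for $j\ge2$, and $|c_1|\le C$. Next take $\chi=\varphi''$ with $(\varphi(j),\varphi'(j))$ equal to $(0,1)$ or $(1,0)$. It follows that the jumps of $\Psi$ and $\Psi'$ at $j$ are $O(j^d)$. In particular $|\omega_j|\le C\lambda$, which with (\ref{var}) gives (iv).

Fix $j$, and let $\ell$ be the tangent line to $c_jE$ at $j$. We have shown that
\begin{equation}\label{tang}
|c_jE-\ell|\le Cj^d\ \mbox{ on }D_j,\qquad |\Psi(u)-\ell(u)|\le Cj^d(1+u-j)^{2+d}\ \mbox{ for }u>j .
\end{equation}

\emph{Step 3: bounds on $W$.} On the $j$-th cell write $W=W_0+W_1$, where, for any $R>m+1$,
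\begin{align*}
\Gamma(d)W_0(s)&=\int_s^{j+1}(\Psi-\ell)(u)(u-s)^{d-1}du,\\
\Gamma(d)W_1(s)&=\int_s^R\ell(u)(u-s)^{d-1}du+\int_{j+1}^R(\Psi-\ell)(u)(u-s)^{d-1}du .
\end{align*}
Integrating along the segment from $s$ to $j$ and then along the real axis, we see from (\ref{tang}) that $W_0$ is holomorphic and $O(j^d)$ on $D_j$. As a fractional integral of a bounded function, it is $d$-H\"older on $[j-1,j]$ with constant $Cj^d$.

The function $W_1$ is holomorphic for $\mathrm{Re}\,s<j+1$. Differentiate it three times and let $R\to\infty$. The first term disappears, and (\ref{tang}) gives
\[
|W_1'''|\le Cj^d\int_1^\infty x^{2d-2}dx\le Cj^d\quad\mbox{on }D_j .
\]
On $[j-\frac12,j]$ we know that $W-w(j)j^d=O(j^d)$, so the same is true of $W_1-w(j)j^d$. The bound on the third derivative then shows that this function and its derivative are $O(j^d)$ on all of $D_j$. Statements (i)--(iii) follow from $w(z)-w(j)=z^{-d}(W(z)-w(j)z^d)$ and $|w(j)|\le Cj$.
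\end{proof}

If a function of $\omega$ is the Fourier transform of a finite complex measure on $\R^m$, we denote by $\|\cdot\|$ the total variation norm of that measure. This norm is submultiplicative; computing with Poisson laws in this algebra goes back to Le Cam \cite{LC60}. Let $\hat p(\omega)=\E e^{i\omega\cdot\X}$. The next lemma is proved by moving the jump times, in the spirit of the stratification method \cite{DLS}. Its point is that the constants do not grow with the dimension $m$.

\begin{lem}\label{smooth}
If $1\le n\le c\mu$ and $|v_1|_*,\dots,|v_n|_*\le1$, then
\[
\Big\|\hat p\prod_{l=1}^n(e^{i\omega\cdot v_l}-1)\Big\|\le C^n\Big(\prod_{l=1}^n|v_l|_*+me^{-c\mu}\Big).
\]
\end{lem}

\begin{proof}
\emph{Step 1: lifting vectors.} Cut $[1/2,m]$ into intervals of length $1/(2n_0)$. Inside each of them place a translate $\varphi_a$ of a fixed smooth probability density with compact support. Whenever $\varphi_a$ and $\varphi_{a+1}$ lie in the same cell, put $h_a(s)=\int_0^s(\varphi_a-\varphi_{a+1})$. By Lemma \ref{reg}(ii), $w$ differs from $\int w\varphi_a$ by at most $Cn_0^{-d}[w]$ on the $a$-th interval. So we can fix $n_0$ such that
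\begin{equation}\label{norming}
[w]\le C\max_a\Big|\int h_aw'\Big|,\qquad \sup_{s\ge1/2}|w(s)|\le2\max_a\Big|\int\varphi_aw\Big| .
\end{equation}
Define $\mathcal Mz=\sum_az_a\int h_ag'\in\R^m$. By the first inequality and duality, every $v\in\R^m$ has a \emph{lift} $\tilde v$, with $\mathcal M\tilde v=v$ and $\ell^1$ norm $|\tilde v|_1\le C|v|_*$.

\emph{Step 2: conditioning.} Let $\epsilon>0$ be a small constant. Independently of the Poisson process, draw $z=(z_a)$ with density proportional to $e^{-\sum z_a^2/\mu}$ on the cube $\mathcal C=\{\max_a|z_a|<\epsilon\mu\}$. The map
\[
\Phi_z(s)=s+\mu^{-1}\sum_az_ah_a(s)
\]
is a diffeomorphism of each cell, and it moves points by at most $2\epsilon$. Write the jump times as $\Phi_z(\tau_i)$. Given $z$, the configuration $\tau=(\tau_i)$ is Poisson with intensity $\mu\Phi_z'$, whose total mass does not depend on $z$. Hence, given $\tau$, the vector $z$ has density
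\[
f(z)\propto e^{-\sum z_a^2/\mu}\prod_i\Phi_z'(\tau_i),\qquad z\in\mathcal C .
\]
Call $\tau$ good if every subinterval $I$ of every cell contains $\mu|I|$ points up to an error $5\epsilon\mu$. By Poisson and Gaussian tail bounds,
\begin{equation}\label{bad}
\mathbb P(\tau\mbox{ is not good})+\mathbb P(z\notin\tfrac14\mathcal C)\le Cme^{-c\mu}.
\end{equation}

Fix a good $\tau$. Up to a constant vector, $\X$ equals $\sum_i[g(\Phi_z(\tau_i))-g(\tau_i)]$. The contribution of one cell is a function of at most $2n_0$ variables $z_a$. By Lemma \ref{reg}(iii), it is holomorphic and of norm $O(\mu)$ for $|z_a|\le c_1\mu$, where $c_1$ does not depend on $\epsilon$. So its Taylor coefficients of degree $k$ have $|\cdot|_*$ norm at most $C\mu(c_1\mu)^{-k}$. The coefficient of $z_a$ is $\mu^{-1}\sum_ih_a(\tau_i)g'(\tau_i)$. It differs from $\int h_ag'$ by at most $C\epsilon$ in this norm, because $\tau$ is good and $|(h_aw')'|\le C[w]$.

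Lift these differences and all the coefficients of degree at least two. We obtain
\[
\X=\mbox{constant}+\mathcal MT(z),\qquad T(z)=z+\sum_jT_j(z),
\]
where $T_j$ depends only on the variables of the $j$-th cell. On the complex polydisc $\max_a|z_a|<\epsilon\mu$ we have
\[
|\partial_aT_j|_1\le C\epsilon\le\tfrac12,\qquad |\partial_a\partial_bT_j|_1\le C/\mu,
\]
once $\epsilon$ is fixed small enough.

\emph{Step 3: the density of $T(z)$.} The map $T$ is injective on the polydisc, and $(DT)^{-1}$ has norm at most $2$ on $\ell^1$. The conditional density $p_\tau$ of $T(z)$ is given by $p_\tau(T(z))=f(z)/\det DT(z)$. On the polydisc, $|\partial_a\log f|\le C$. Also
\[
|\partial_a\log\det DT|=|\mathrm{tr}((DT)^{-1}\partial_aDT)|\le C,
\]
because $\partial_aDT$ has at most $2n_0$ nonzero columns.

Let $\xi=T(z)$ with $z\in\frac12\mathcal C$. For complex $y$ with $|y|_1<\epsilon\mu/4$, the contraction principle gives a holomorphic solution of $T(z(y))=\xi-y$, with $|z(y)-z|_1\le2|y|_1$. Hence $y\mapsto p_\tau(\xi-y)$ extends holomorphically, and it is bounded by $p_\tau(\xi)e^{C|y|_1}$. Take $y=\sum_l\zeta_l\tilde v_l$ with $|\zeta_l|\le2/|v_l|_*$, so that $|y|_1\le Cn<\epsilon\mu/8$ if $c$ is small. Cauchy's estimate for $\partial_{\zeta_1}\cdots\partial_{\zeta_n}$, integrated over $[0,1]^n$, gives
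\[
\Big|\sum_{A\subset\{1,\dots,n\}}(-1)^{|A|}p_\tau\Big(\xi-\sum_{l\in A}\tilde v_l\Big)\Big|\le e^{Cn}p_\tau(\xi)\prod_l|v_l|_* .
\]
If $\xi\notin T(\frac12\mathcal C)$, the same contraction argument shows that none of the points $\xi-\sum_A\tilde v_l$ lies in $T(\frac14\mathcal C)$. So the integral of the left side over such $\xi$ is at most $2^n\mathbb P(z\notin\frac14\mathcal C\mid\tau)$. Integrate in $\xi$, take the image under $\mathcal M$, average over $\tau$, and use (\ref{bad}).
\end{proof}

Put $r=2\lceil\log\lambda\rceil$. We call a quantity \emph{negligible} if, for every $A>0$, there is $\beta$ such that it is at most $\lambda^{-A}$, uniformly on $\Theta$, whenever $m$ is large and $\mu\ge\beta\log\lambda$. This property is preserved under multiplication by $C^r$ and by fixed powers of $\lambda$. Let $\gamma$ be the law $\mathcal N(0,\lambda^{-8}I_m)$, and set
\[
b_s=e^{iw(s)}-1,\qquad L(x)=\sum_{k=1}^r\frac{(-1)^{k-1}}kx^k .
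\]
Note that $\|b_s\|\le2$. Multiplication by $b_s$ describes the addition of a jump at time $s$, and multiplication by $iw(s)$ describes an infinitesimal drift at that time. The next lemma relates the two operations. It is the step that requires $\log m$ jumps per cell.

\begin{lem}\label{log}
Uniformly in $s,s_1,\dots,s_r\in[1/2,m]$, the quantities
\[
\|\hat p\,b_{s_1}\cdots b_{s_r}\|\qquad\mbox{and}\qquad\big\|\hat p\hat\gamma\,\big(iw(s)-L(b_s)\big)\big\|
\]
are negligible.
\end{lem}

\begin{proof}
Let $I_n(f)$ be the multiple Wiener-It\^o integral with respect to $\widetilde N$. It satisfies $\E I_n(f)^2\le n!\mu^n\|f\|_2^2$, and the chaos expansion of $e^{i\omega\cdot\X}$ (see \cite[Chapters 12 and 18]{LP}) gives
\begin{equation}\label{chaos}
\E\big[I_n(f)e^{i\omega\cdot\X}\big]=\mu^n\hat p\int f(s_1,\dots,s_n)\,b_{s_1}\cdots b_{s_n}\,ds .
\end{equation}
Consequently
\begin{equation}\label{charlier}
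\Big\|\hat p\int f\,b_{s_1}\cdots b_{s_n}\,ds\Big\|\le\Big(\frac{n!}{\mu^n}\Big)^{1/2}\|f\|_2 .
\end{equation}
For an interval $I\subset[1/2,m]$ of small length $\eta$ containing $s$, write
\[
b_s=\frac1\eta\int_Ib_t\,dt+\frac1\eta\int_Ie^{iw(t)}\big(e^{i\omega\cdot(g(s)-g(t))}-1\big)dt .
\]
Here $|g(s)-g(t)|_*\le C\eta^d$ by Lemma \ref{reg}(ii). Expand $b_{s_1}\cdots b_{s_r}$ accordingly. Each of the $2^r$ terms contains $r/2$ factors of the same kind. To these we apply (\ref{charlier}) or Lemma \ref{smooth}, and we bound each of the others by $2$. This gives
\[
\|\hat p\,b_{s_1}\cdots b_{s_r}\|\le C^r\Big[\Big(\frac r{\mu\eta}\Big)^{r/4}+\eta^{dr/2}+me^{-c\mu}\Big].
\]
Choosing first $\eta$ small and then $\beta$ large proves the first claim.

For the second, use $(1+x)L'(x)=1-(-x)^r$ and $w(m)=0$ to get
\[
iw(s)-L(b_s)=-\int_s^m(-b_t)^r\,i\omega\cdot g'(t)\,dt .
\]
Since $\|\hat\gamma\,i\omega\cdot v\|\le\lambda^4|v|$, it suffices to apply (\ref{var}) and the first claim.
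\end{proof}

We can now show that $S_\theta$, whose Brownian counterpart is the Gaussian score, acts as a score in the sampled Poisson model.

\begin{prop}\label{score}
Up to a negligible term,
\[
\big\|\hat\gamma\,\partial_\theta\hat p-\hat\gamma\,\E[S_\theta e^{i\omega\cdot\X}]\big\|\le C\big(\mu^{-1/2}+m^{-1}\big).
\]
\end{prop}

\begin{proof}
\emph{Step 1: a reproducing kernel.} By the second inequality in (\ref{norming}), Lemma \ref{reg}(i) and duality, for each $s>0$ there is a combination $\Gamma_s$ of the $\varphi_a$ such that
\[
w(s)=\int\Gamma_s(t)w(t)\,dt\ \mbox{ for all }\omega,\qquad \|\Gamma_s\|_1+\|\Gamma_s\|_2\le C\max(1,s^{-d}).
\]
Taking the admissible $\Gamma_s$ of least $L^2$ norm makes the choice measurable. For $s\ge1/2$, Lemma \ref{log} shows that $\|\hat p\hat\gamma(L(b_s)-\int\Gamma_s(t)L(b_t)dt)\|$ is negligible. So, after multiplication by $\hat p\hat\gamma$ and up to a negligible error,
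\begin{equation}\label{subst}
b_s=\sum_{k=1}^r\frac{(-1)^{k-1}}k\int\Gamma_s(t)\,b_t^k\,dt-\sum_{k=2}^r\frac{(-1)^{k-1}}kb_s^k .
\end{equation}

\emph{Step 2: repeated factors.} Inequality (\ref{charlier}) does not cover powers $b_s^k$, and we use (\ref{subst}) to remove them. For $3\le n\le2r$ and $2\le l\le n$, let
\[
M_{n,l}=\sup\Big\|\hat p\hat\gamma\int f(s_1,\dots,s_l)\,b_{s_1}b_{s_2}^{k_2}\cdots b_{s_l}^{k_l}\,ds\Big\| .
\]
The integral is over $(0,m)\times(1/2,m)^{l-1}$. The supremum is over integers $k_i\ge1$ with $1+k_2+\dots+k_l=n$, and over $f$ with $\|f\|_2\le1$ and $\|f\|_1\le m$. There are three cases.

If $n>r$, then $M_{n,l}$ is negligible by Lemma \ref{log}. If $l=n\le r$, then $M_{n,n}\le(n!/\mu^n)^{1/2}$ by (\ref{charlier}). If $l<n\le r$, some $k_i$ is at least $2$, and we substitute (\ref{subst}) for one factor $b_{s_i}$. Passing from $f$ to $f\,\Gamma_{s_i}(t)$ multiplies both norms by at most $C$. Hence
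\[
M_{n,l}\le C\sum_{k=1}^rM_{n+k-1,l+1}+\sum_{k=2}^rM_{n+k-1,l}+\mbox{negligible}.
\]
Fix $K\ge2$ with $(C+1)\sum_{k\ge1}K^{-k}\le1/2$, and let $M^*=\max K^{n+l}M_{n,l}$, which is finite. If the maximum is attained in the first case, $M^*$ is negligible. In the third case $M^*\le M^*/2+\mbox{negligible}$. In the second case, note that $K^{2n}(n!/\mu^n)^{1/2}$ decreases on $3\le n\le r$ when $\mu\ge K^4r$. So in all cases
\begin{equation}\label{Mstar}
M^*\le C\mu^{-3/2}+\mbox{negligible}.
\end{equation}

\emph{Step 3: conclusion.} Let $\kappa(s,t)=m^{-1}\kappa_\theta(s/m,t/m)$. Then $\|\kappa\|_2\le C$ and $S_\theta=I_2(\kappa)/\mu$. By (\ref{cf}), (\ref{drift}) and (\ref{chaos}),
\[
\partial_\theta\hat p=\mu\hat p\iint\kappa(s,t)\,iw(s)\,b_t\,ds\,dt,\qquad \E[S_\theta e^{i\omega\cdot\X}]=\mu\hat p\iint\kappa(s,t)\,b_sb_t\,ds\,dt .
\]
Replace $\kappa$ by
\[
\tilde\kappa(s,t)=\kappa(s,t)\one_{s>1/2}+\int_0^{1/2}\kappa(u,t)\Gamma_u(s)\,du,
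\]
which vanishes for $s<1/2$. The first expression does not change. The second changes by at most $C/m$ in norm, by (\ref{charlier}), because $\|\tilde\kappa-\kappa\|_2\le C\|\kappa\one_{s<1/2}\|_2\le C/m$. Finally, by Lemma \ref{log} and up to a negligible term,
\[
\mu\Big\|\hat p\hat\gamma\iint\tilde\kappa(s,t)\big(iw(s)-b_s\big)b_t\,ds\,dt\Big\|\le C\mu\sum_{k=2}^rM_{k+1,2}\le C\mu M^* .
\]
The result follows from (\ref{Mstar}).
\end{proof}

From now on, time runs again over $[0,1]$.

\subsection{Proof of Theorem \ref{low}}

Put $\rho=e^{-2\pi^2\sigma^2\mu}$ and $\delta=\rho^{-1}\sqrt\lambda/m$. By (\ref{cf}) and Lemma \ref{approx},
\[
|\rho_k|=\exp\Big(-\lambda\int(1-\cos2\pi\varepsilon_k)\Big)\ge\rho .
\]
Since $2\pi^2\sigma^2\beta<1/4$, we can fix $\alpha\in(1/2,1)$ with $\delta\lambda^{\alpha/2}\to0$.

\emph{Step 1: the reconstructed counts.} Let $\bar X_u=X_{\lfloor mu\rfloor/m}$. For $h\in L^2$ we have $\int h(X-\bar X)\,du=\int\chi\,dX$, where $\chi(v)=\int_v^{\lceil mv\rceil/m}h$. Since $\|\chi\|_2\le\|h\|_2/m$, this variable has $L^2(\mathbb P)$ norm at most $C\|h\|_2/m$. Now
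\[
\widehat N_k(\vartheta)=\lambda t_k+\sqrt\lambda\Big[\int K^*\Pi\psi_{t_k}\,dq+\theta\int\Pi\psi_{t_k}(X-\bar X)\,du+(\theta-\vartheta)\int\psi_{t_k}\bar X\,du\Big].
\]
Set $U(t)=\int_0^tQ_s\,ds$ and $\xi_j=\sqrt\lambda\int e_j\,dq$. By Lemmas \ref{kappa} and \ref{approx},
\[
\widehat N_k(\vartheta)=N(t_k)+\sqrt\lambda\Big(\int\varepsilon_k\,dq+z_k\Big)+\xi_0+\xi_1\log t_k+\sqrt\lambda(\theta-\vartheta)\big(U(t_k)+z_k'\big),
\]
where $z_k,z_k'$ do not depend on $\vartheta$ and have $L^2(\mathbb P)$ norms at most $C/m$. As $\E\xi_1^2\le C\mu$, we may work on the event $|\xi_1|\le\sqrt\lambda$. Introduce
\[
y=\big(\sqrt\lambda(\theta-\vartheta),\ \xi_1-x\big),\qquad \phi_y(t)=2\pi\big(y_1U(t)+y_2\log t\big),
\]
\[
\eta_k=\rho_k^{-1}e^{2\pi i\sqrt\lambda(\int\varepsilon_k\,dq+z_k)}-1 .
\]
Then $|y|\le C\sqrt\lambda$, and the value $y=0$ is admissible. Because $N(t_k)$ is an integer,
\begin{equation}\label{Lam}
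e^{-2\pi i\xi_0}\Lambda(\vartheta,x)=\avg_k\,(1+\eta_k)\,e^{i\phi_y(t_k)}\,e^{2\pi iy_1z_k'} .
\end{equation}

\emph{Step 2: a uniform expansion.} Lemma \ref{approx} gives $\sum_k|\varepsilon_k|\le C$. So, by (\ref{cov}) and the bound on $z_k$, we have $\E|\avg_kc_k\eta_k|^2\le C\delta^2$ for all deterministic $|c_k|\le2$. Let $(u_n)_{n\ge0}$ be the cosine basis of $L^2(J)$. It follows that
\[
\Xi^2:=\sum_n(1+n)^{-2\alpha}|\avg_k\eta_ku_n(t_k)|^2=O_P(\delta^2).
\]
Expanding $h\in H^1(J)$ in this basis, and using the Cauchy-Schwarz and H\"older inequalities, we get
\[
|\avg_k\eta_kh(t_k)|\le C\,\Xi\,\|h\|_2^{1-\alpha}\|h\|_{H^1}^\alpha .
\]
Apply this to $h=e^{i\phi_y}-1$, for which $|h|\le2$ and $\|h\|_{H^1}\le C(1+\|Q\|_2)|y|$.

Two further errors occur in (\ref{Lam}). Removing the last factor costs $O_P(\rho^{-1}/m)|y|$. Replacing $\avg_ke^{i\phi_y(t_k)}$ by $\mathcal I(y)=2\int_Je^{i\phi_y}$ costs $O_P(1/m)|y|$. Both are $O_P(\delta)\min(|y|,1)$. With $\eta=\avg_k\eta_k=O_P(\delta)$, we obtain, uniformly in $y$,
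\begin{equation}\label{exp}
e^{-2\pi i\xi_0}\Lambda=\mathcal I(y)+\eta+O_P(\delta)\min(|y|,|y|^\alpha).
\end{equation}

\emph{Step 3: the maximizer.} For $t\in(1/2,1)$, the function $\kappa_\theta(\cdot,t)$ vanishes on $(1/2,t)$ but, by (\ref{repG}), not on $(t,1)$. So the Gaussian limit of $Q$ in $L^2(J)$ is not supported on the line spanned by $1/s$, and it therefore gives this line probability zero. By Lemma \ref{kappa}, with probability arbitrarily close to one for large $m$, the process $Q$ lies in a fixed compact set disjoint from that line. On this event, Lemma \ref{osc} gives a constant $c'>0$ with
\begin{equation}\label{sep}
1-|\mathcal I(y)|^2\ge c'\min(|y|^2,1)\qquad\mbox{for all }y\in\R^2 .
\end{equation}
Let $\hat y$ correspond to $(\hat\theta_m,\hat x_m)$. Comparing $\hat y$ with $0$ in (\ref{exp}),
\[
|\mathcal I(\hat y)+\eta|\ge|1+\eta|-O_P(\delta)\min(|\hat y|,|\hat y|^\alpha).
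\]
Since $\delta\lambda^{\alpha/2}\to0$, we get $|\mathcal I(\hat y)|\to1$, and (\ref{sep}) gives $\hat y\to0$ in probability. Now square the inequality and use $|\mathcal I(y)-1|=O_P(1)|y|$. This yields $c'|\hat y|^2\le O_P(\delta)|\hat y|$. Therefore $|\hat\theta_m-\theta|\le|\hat y|/\sqrt\lambda=O_P(\rho^{-1}/m)$. \qed

\subsection{Proof of Theorem \ref{high}}

We use Girsanov's formula for the Gaussian model \cite{KL,TV}. It provides measurable functionals $A_1,A_2$ of the path, not depending on $\theta$, such that
\[
\frac{dP^\infty_\theta}{dP^\infty_0}=\exp\big(\theta A_1-\tfrac12\theta^2A_2\big).
\]
Under $P^\infty_\theta$, the variables $A_2$ and $A_1-\theta A_2$ are the Brownian counterparts of $\int_0^1Q^2ds$ and $S_\theta$.

If $\lambda\ge\beta_1m\log m$, then $\mu\ge\frac12\beta_1\log\lambda$ for large $m$. Let $Z$ have law $\gamma$ and be independent of $N$, and let $\tilde p_\theta$ be the density of $\X+Z$. By Lemma \ref{reg}(iv), $\E|Z|_*\le\lambda^{-3/2}$. So Lemma \ref{smooth} with $n=1$ gives $\sup_\theta\|P^m_\theta*\gamma-P^m_\theta\|_{TV}\to0$ when $\beta_1$ is large. It is thus enough to study the experiment $(\tilde p_\theta)_{\theta\in\Theta}$. Its densities are positive and continuously differentiable in $\theta$. For $\beta_1$ large, Proposition \ref{score} says that
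\begin{equation}\label{score2}
\sup_{\theta\in\Theta}\int\big|\partial_\theta\tilde p_\theta(x)-\E[S_\theta\mid\X+Z=x]\,\tilde p_\theta(x)\big|\,dx\to0 .
\end{equation}

Fix $\epsilon\in(0,1)$. Choose bounded continuous functions $A_1',A_2'$ of finitely many values of the path, within $\epsilon$ of $A_1,A_2$ in $L^1(P_0^\infty+\int_\Theta P^\infty_\vartheta\,d\vartheta)$. We regard them as functions on $\R^m$ by using the nearest sampling times. Put $\ell_\vartheta=\vartheta A_1'-\vartheta^2A_2'/2$. By (\ref{score2}), the joint convergence in Lemma \ref{kappa} and the bound $\E S_\vartheta^2\le C$,
\[
\limsup_m\int_\Theta\|\partial_\vartheta\tilde p_\vartheta-\tilde p_\vartheta\,\partial_\vartheta\ell_\vartheta\|_{L^1}d\vartheta
\le\lim_m\int_\Theta\E_\vartheta\big|S_\vartheta-\partial_\vartheta\ell_\vartheta(\X+Z)\big|\,d\vartheta\le C\epsilon .
\]
Let $D=\{|A_1'|+|A_2'|\le R\}$. Integrating $\partial_\vartheta(e^{-\ell_\vartheta}\tilde p_\vartheta)$ from $0$ to $\theta$, we get
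\[
\limsup_m\int_D\Big|\frac{\tilde p_\theta}{\tilde p_0}-e^{\ell_\theta}\Big|\,\tilde p_0\le Ce^{CR}\epsilon .
\]
Markov's inequality gives $\limsup_m\int_{D^c}\tilde p_0\le C/R$, uniformly in $\epsilon$. Let $m\to\infty$, then $\epsilon\to0$, then $R\to\infty$. We conclude that, under $\tilde p_0$, the process $(\tilde p_\theta/\tilde p_0)_\theta$ converges in finite-dimensional distributions to $(dP^\infty_\theta/dP^\infty_0)_\theta$ under $P_0^\infty$.

For a finite parameter set, convergence in law of the likelihood ratios to limits of mean one implies convergence in $\Delta$; see \cite{LC}. Moreover, by (\ref{score2}) and $\E|S_\theta|\le C$, both families are Lipschitz in $\theta$ for the total variation distance, uniformly for large $m$. So Markov kernels which work on a finite $\epsilon$-net of $\Theta$ work on all of $\Theta$, with an additional error $C\epsilon$. Hence $\Delta(\mathcal E_m,\mathcal E_\infty)\to0$.

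Finally, estimators consistent at $\theta\ne\theta'$ would force $P^\infty_\theta$ and $P^\infty_{\theta'}$ to be singular, whereas they are equivalent. \qed

\subsection{Proof of Proposition \ref{sing}}

Let $\theta=0$ and fix an integer $n$. For $m/2\le k\le m-n$, put
\[
Y_k=\sqrt m\int\Pi(\psi_{t_{k+n}}-\psi_{t_k})\,dX,\qquad v_k=\one_{(t_k,t_{k+n})}+\varepsilon_{k+n}-\varepsilon_k .
\]
The $Y_k$ are functions of $\X$. By Lemma \ref{approx}, $Y_k=\sqrt m\int v_k\,dq+O(m^{-1/2})$ in $L^2(\mathbb P)$, and $|m\int v_k^3-n|\le C$. Choose $n$ so that $m\int v_k^3\ge1$. By (\ref{cf}),
\[
\E e^{i\sqrt m\int v_k\,dq}=\exp\Big(-\frac m2\int v_k^2-\frac{im}{6\sqrt\mu}\int v_k^3+O(1/\mu)\Big).
\]
Since $1\ll\mu\ll m$, the average of the variables $\sin Y_k$ has mean at most $-c/\sqrt\mu$. Its variance is $O(1/m)$, by (\ref{cov}) and $\sum_k|v_k|\le C$. In the Gaussian model the mean is zero by symmetry, and the same variance bound holds. As $m/\mu\to\infty$, comparing this average with $-c/(2\sqrt\mu)$ gives the required tests. \qed

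\section{Discussion}

The results lead to the following conclusions.

\begin{enumerate}
\item For $\lambda=m\ln2$, and for any $\lambda$ proportional to $m$, the solution of (\ref{model}) has a Gaussian limit, and yet its drift can be estimated at rate $1/m$ on a fixed interval. This concerns the equation itself, and not the random walk scheme of \cite{ABRT}.

\item For $\beta_1m\log m\le\lambda\ll m^2$, the data reveal that the noise is not Gaussian, but asymptotically this is of no help in estimating $\theta$.

\item As $H\downarrow1/2$ we have $\sigma^2=O(d^2)$. So the Gaussian regime needs at least a constant multiple of $(H-1/2)^{-2}\log m$ jumps per observation.
\end{enumerate}

We have determined the order of the threshold, but not its constant: $\beta_0$ and $\beta_1$ are not claimed to be optimal, and neither is the rate in Theorem \ref{low}.

\end{document}
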